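# Median hyperplanes and the triangle inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $R^n$ carry an arbitrary norm, and let finitely many points with non-negative weights be given, $n$ of which are affinely independent. A hyperplane minimizing the weighted sum of distances to these points is called a median hyperplane. Martini and Schöbel proved that some median hyperplane contains $n$ affinely independent given points, and that no median hyperplane has more than half of the total weight strictly on one side.

We give a short, self-contained proof of this theorem. An affine function vanishing at too few of the points is split, by an explicit formula, into two functions vanishing at more of them. The incidence statement then follows by induction from the triangle inequality, and the halving statement by a single translation.

## 1 Introduction

Fitting a hyperplane to weighted points so that the total distance is least is a common task in robust statistics, computational geometry and location theory. It is usually solved by means of an incidence criterion, which leaves finitely many candidates, and a halving criterion, which discards some of them. For arbitrary norms, these two criteria form the main theorem of Martini and Schöbel [MS98, Theorem 3]. Our purpose is to prove that theorem with as few tools as possible.

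Let $\gamma$ be a norm on $R^n$, and let $\mathcal X=\{x_1,\dots,x_M\}\subset R^n$ be a set of *demand points* with weights $w_m\ge 0$ and total weight $W$. For a hyperplane $H$ put

$$d(x,H)=\min_{z\in H}\gamma(x-z),\qquad f(H)=\sum_{m=1}^M w_m\,d(x_m,H).$$

A *median hyperplane* is a minimizer of $f$. As in [MS98], it is assumed throughout that $\mathcal X$ contains $n$ affinely independent points; without this the incidence criterion cannot hold. Zero weights are allowed, and general position is not required.

**Definition 1** *A hyperplane is spanned if it contains $n$ affinely independent demand points.*

**Definition 2** *A hyperplane is pseudo-halving if each of the two open half-spaces bounded by it contains demand points of total weight at most $W/2$.*

Section 2 reviews the earlier proofs and the sources of our ingredients. The complete proof occupies Sections 3 and 4. Section 5 looks at the case of equality and gives an example.

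## 2 Earlier results and proofs

For the Euclidean norm the criteria go back to [NM80] and [KM90]. We know of three methods of proof, which run in outline as follows.

1. *Reduction to horizontal distances.* In [MS98] the theorem is first proved, by a perturbation argument, for distances measured along a coordinate axis. Linear transformations carry it over to any fixed direction. Further lemmas show that, for each hyperplane, one direction realizes the norm distances of all points.

2. *Polytopes.* In the Euclidean case, [KM90] regards the objective as the support function of a zonotope and studies its local minima. The concave programming approach of [SW87] is related.

3. *Quasiconcavity.* The simplest earlier proof known to us is that of Plastria and Carrizosa [PC01], who also treat asymmetric gauges; see also [Sch15]. Distances are expressed through the dual norm, and the coefficient space is divided into polyhedral regions according to the sides on which the points lie. On each region the objective is a linear function divided by a convex one, and hence quasiconcave. The minimum is therefore found at an extreme point or ray. Finally, the description of extreme points and rays by active constraints yields the incidences.

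Of the third method we keep only the distance formula (Lemma 1), which is classical, see [Asc32] and [Man99]. The subdivision into regions, the minimum principle for quasiconcave functions, and the existence and description of extreme points or rays are all replaced by the identity (2) below. No compactness argument on the set of hyperplanes is needed either: the existence of a median hyperplane is part of the conclusion.

The idea of splitting a vector without cancellation into vectors of smaller support is not new. It underlies Rockafellar's decomposition into elementary vectors [Roc69], which he also proposed as an elementary route to facts about polyhedral cones; see [MR16]. We need one such step and prove it directly. The translation used for the halving criterion is the usual one for weighted medians, as in [MS98, Lemma 2]. What we add is the arrangement: the incidence criterion is restated as the homogeneous inequality (3), which passes at once from the two parts of a splitting to their sum.

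## 3 Results for affine functions on $R^n$

For an affine function $h(x)=\ell(x)+b$ with linear part $\ell$, define

$$L(h)=\sup_{v\ne0}\frac{|\ell(v)|}{\gamma(v)},\qquad F(h)=\sum_{m=1}^M w_m|h(x_m)|,\qquad Z(h)=\{x\in\mathcal X: h(x)=0\}.$$

The definition of $L$ gives the triangle inequality $L(h_1+h_2)\le L(h_1)+L(h_2)$.

**Lemma 1** *Let $h$ be a non-constant affine function with zero set $H$. Then $|h(x)|=L(h)\,d(x,H)$ for all $x\in R^n$, and hence*

$$f(H)=\frac{F(h)}{L(h)}. \tag{1}$$

Proof: For $x\in H$ both sides vanish, so let $x\notin H$. Every $v$ with $\ell(v)\neq0$ is a non-zero multiple of some $x-z$ with $z\in H$; take $z=x-\frac{h(x)}{\ell(v)}v$. Since $\ell(x-z)=h(x)$ for all $z\in H$, we obtain

$$L(h)=\sup_{z\in H}\frac{|h(x)|}{\gamma(x-z)}=\frac{|h(x)|}{d(x,H)}.\qquad\text{q.e.d.}$$

The second lemma involves neither the norm nor the weights.

**Lemma 2** *Suppose that $\mathcal X$ lies in no hyperplane. Let $h$ be an affine function such that $Z(h)$ does not contain $n$ affinely independent points. Then $h=h_1+h_2$ with affine functions $h_1,h_2$ such that*

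$$|h|=|h_1|+|h_2|\ \text{ on }\mathcal X,\qquad Z(h_1)\supsetneq Z(h),\qquad Z(h_2)\supsetneq Z(h).$$

Proof: Vanishing on $Z(h)$ imposes at most $n-1$ independent linear conditions on the $(n+1)$-dimensional space of affine functions. So there is an affine function $g$ which vanishes on $Z(h)$ and is not a multiple of $h$.

Let $\alpha$ and $\beta$ be the least and the greatest value of $g/h$ on the non-empty finite set $\mathcal X\setminus Z(h)$. Then $\alpha<\beta$, for otherwise $g-\alpha h$ would vanish on $\mathcal X$, and hence everywhere. Write

$$h=\underbrace{\frac{g-\alpha h}{\beta-\alpha}}_{h_1}+\underbrace{\frac{\beta h-g}{\beta-\alpha}}_{h_2}. \tag{2}$$

Both summands vanish on $Z(h)$. On $\mathcal X\setminus Z(h)$ the quotients $h_1/h$ and $h_2/h$ are non-negative with sum $1$, so $|h|=|h_1|+|h_2|$ on all of $\mathcal X$. Moreover, $h_1$ has a new zero where $g/h=\alpha$, and $h_2$ has one where $g/h=\beta$. q.e.d.

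## 4 Median hyperplanes for arbitrary norms

**Theorem 1** *Let $\mathcal X$ contain $n$ affinely independent points. Then, for every norm and all non-negative weights:*

1. *Some spanned hyperplane is a median hyperplane.*
2. *Every median hyperplane is pseudo-halving.*

Proof:

ad 1: If a hyperplane contains $\mathcal X$, it is spanned and has objective value $0$, so we may assume that there is none. Let $\mu\ge0$ be the least value of $f$ on the finite, non-empty set of spanned hyperplanes. By (1) it suffices to show that

$$F(h)\ge\mu L(h)\quad\text{for every affine function }h. \tag{3}$$

We use induction on $|\mathcal X\setminus Z(h)|$. If $Z(h)$ contains $n$ affinely independent points, which includes the initial case $Z(h)=\mathcal X$, then either $h=0$ or the zero set of $h$ is a spanned hyperplane. So (3) holds trivially or by (1) and the choice of $\mu$. Otherwise split $h$ by Lemma 2. The induction hypothesis applies to $h_1$ and $h_2$, and therefore

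$$F(h)=F(h_1)+F(h_2)\ \ge\ \mu\bigl(L(h_1)+L(h_2)\bigr)\ \ge\ \mu L(h). \tag{4}$$

ad 2: Let $H$ be a hyperplane which is not pseudo-halving. Write it as the zero set of an affine function $h$, with the sign chosen so that the demand points with $h>0$ have total weight $W^+>W/2$. Let $\epsilon$ be the least positive value of $h$ on $\mathcal X$. Replacing $h$ by $h-\epsilon$ lowers $|h|$ by $\epsilon$ at these points and raises it by $\epsilon$ at all other demand points. Thus

$$F(h-\epsilon)=F(h)-\epsilon\,(2W^+-W)<F(h),\qquad L(h-\epsilon)=L(h).$$

By (1), $H$ is not a median hyperplane. q.e.d.

## 5 Concluding remarks

The proof of Theorem 1 is complete, and nothing below is needed for it. In [MS98] it is asked which norms force *every* median hyperplane to be spanned, and [MS99] shows that these are the smooth norms. (A norm is smooth if its unit ball has just one supporting hyperplane at each boundary point.) The sufficiency of smoothness can be read off from (4).

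**Corollary 1** *Let $n\geq2$, let the norm be smooth, let all weights be positive, and suppose that $\mathcal X$ lies in no hyperplane. Then every median hyperplane is spanned.*

Proof: The assumptions give $\mu>0$. Let $H$ be a hyperplane which is not spanned, and let it be the zero set of $h=\ell+b$.

In the proof of Lemma 2 we can choose $g$ so that its linear part is not a multiple of $\ell$. For $Z(h)=\emptyset$ this is possible because $n\ge2$. For $Z(h)\ne\emptyset$ it is automatic, since $g-ch$ vanishes on $Z(h)$ for every $c\in R$ and would be identically zero if it were constant. By (2), the linear parts $\ell_1,\ell_2$ of $h_1,h_2$ are then linearly independent.

Take $v$ with $\gamma(v)=1$ and $\ell(v)=L(h)$. If $L(h)=L(h_1)+L(h_2)$, then $\ell_i(v)=L(h_i)$ for $i=1,2$, so the unit ball has two different supporting hyperplanes at $v$. This contradicts smoothness. Hence the last inequality in (4) is strict, and $f(H)>\mu$. q.e.d.

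The example of [MS98], the four points $(\pm1,\pm1)$ with unit weights, illustrates both equality and strict inequality. In coordinates $(\xi,\eta)$ take $h=\xi$ and $g=\eta$. Then (2) reads

$$\xi=\frac{\xi+\eta}{2}+\frac{\xi-\eta}{2},$$

so the vertical axis is split into the two diagonals, with $F(h)=4$ and $F(h_1)=F(h_2)=2$.

For the Euclidean norm we have $L(h)=1$ and $L(h_i)=1/\sqrt2$. The diagonals, with value $2\sqrt2$, are strictly better than the axis, with value $4$.

For the rectangular norm we have $L(h)=1$ and $L(h_i)=1/2$, and all six spanned lines have value $4$. Equality holds throughout (4), which explains why the axis is a median line although it contains no demand point.
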